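\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

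\title{The Weakest Horizon Qualification Conditions for Necessary Optimality and Exact Penalization in Non-Lipschitz Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Ye proved that a local minimizer of a nonlinear program with a lower semi-continuous objective satisfies the Karush-Kuhn-Tucker (KKT) conditions under versions of quasi-normality and of the relaxed constant positive linear dependence condition that involve the horizon subdifferential of the objective. We determine the weakest conditions of this type. For Lipschitz constraints and any closed cone $K$, we give a necessary and sufficient condition for the KKT conditions to hold for all objectives whose horizon subdifferential lies in $K$. For smooth constraints, we show that quasi-normality needs to be tested only along the relative interior of the linearized cone, and we obtain explicit necessary and sufficient conditions in two cases. We also show that exact penalization holds for all such objectives if and only if a local error bound and the basic qualification hold. In particular, the hypotheses of the KKT theorem of Guo and Ye give exact penalization for every lower semi-continuous objective.

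\medskip\noindent
\textbf{Keywords} Non-Lipschitz program $\cdot$ qualification condition $\cdot$ horizon subdifferential $\cdot$ exact penalization

\noindent
\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C30 $\cdot$ 90C46
\end{abstract}

\section{Introduction}

This paper determines when multipliers and exact penalties exist for the program
\begin{equation}\label{P}
\begin{array}{rl}
\min & f(x)+\Phi(x)\\
{\rm s.t.} & g(x)\le0,\quad h(x)=0,
\end{array}
\end{equation}
in which $f:\R^d\to\R$, $g:\R^d\to\R^n$ and $h:\R^d\to\R^m$ are locally Lipschitz and $\Phi:\R^d\to(-\infty,\infty]$ is only lower semi-continuous (lsc). The term $\Phi$ may be, for instance, a sparsity penalty, a value function, or the indicator function of a closed set.

Let $\cF$ be the set defined by the constraints, let $x^*\in\cF$, and put $\cI^*:=\{i:g_i(x^*)=0\}$. Define the multiplier cone
\[
\cC:=\bigcup_{\lambda\ge0,\ \mu\in\R^m}\Big\{\sum_{i\in\cI^*}\lambda_i\partial g_i(x^*)+\sum_{j=1}^m\partial(\mu_jh_j)(x^*)\Big\}.
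\]
Then $x^*$ is a Karush-Kuhn-Tucker (KKT) point if $0\in\partial f(x^*)+\partial\Phi(x^*)+\cC$. For smooth programs, Gould and Tolle \cite{GT} proved that Guignard's condition is the weakest constraint qualification that makes local minimizers KKT points for all objectives. Stronger conditions that are easier to check include quasi-normality \cite{BO}, the relaxed constant positive linear dependence condition (RCPLD) \cite{RCPLD}, and the cone-continuity property \cite{CCP}.

For a non-Lipschitz objective, the constraints must also be compatible with the horizon subdifferential $\partial^\infty\Phi(x^*)$. Following Chen et al.\ \cite{CGLY}, Guo and Ye \cite[Theorem 1]{GY} proved that a local minimizer of \eqref{P} is a KKT point under either of two conditions, called $\partial^\infty$-quasi-normality and $\partial^\infty$-RCPLD. Both imply
\begin{equation}\label{GYcond}
\cN_\cF(x^*)\subseteq\cC\qquad\text{and}\qquad-\partial^\infty\Phi(x^*)\cap\cN_\cF(x^*)=\{0\},
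\end{equation}
and \eqref{GYcond} is itself sufficient \cite[Lemma 1]{GY}. The second relation is the basic qualification (BQ). For smooth constraints, the hypothesis of their theorem amounts to standard quasi-normality or standard RCPLD together with the \emph{horizon condition}
\begin{equation}\label{H}
-\partial^\infty\Phi(x^*)\cap\cC=\{0\};
\end{equation}
see \cite[Proposition 3]{GY}. Exact penalization was studied in \cite{GY} for two special forms of $\Phi$, under different assumptions.

Later, Kruger and Mehlitz \cite{KM} introduced a uniform qualification condition, and De Marchi et al.\ \cite{DJKM} introduced the closely related AM-regularity. These sequential conditions turn approximately stationary points into KKT points. AM-regularity is the weakest condition with that property, but it is not necessary for local minimizers to be KKT points.

We ask which conditions on $\partial^\infty\Phi(x^*)$, $g$ and $h$ are necessary as well as sufficient. Our results are the following.
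\begin{itemize}
\item For Lipschitz constraints and any closed cone $K$, the KKT conditions are necessary for optimality for all objectives with $\partial^\infty\Phi(x^*)\subseteq K$ if and only if a condition that we call $K$-trapping holds (Theorem \ref{main}). Any sufficient condition on $(\partial^\infty\Phi(x^*),g,h)$ that remains valid when the cone shrinks, as those of \cite{GY} do, implies it.

\item For smooth constraints we give explicit forms. If $K$ is convex and pointed and the constraints are semialgebraic or analytic, the weakest condition is Abadie's condition together with $-K\cap\cC=\{0\}$ (Theorem \ref{pointed}). For arbitrary $\Phi$ satisfying \eqref{H}, Abadie's condition is too weak, but it suffices to have quasi-normality along the relative interior of the linearized cone, or a still weaker property called interior regularity (Theorem \ref{suff}). This covers problems for which BQ, the local error bound and AM-regularity all fail. If the linearized cone spans the kernel of $\nabla h(x^*)$, we identify the weakest constraint qualification that can accompany \eqref{H}. For semialgebraic or analytic constraints it is interior regularity (Theorem \ref{iff}).

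\item Exact penalization holds for all objectives with $\partial^\infty\Phi(x^*)\subseteq K$ if and only if $\cF$ admits a local error bound and $-K\cap\cN_\cF(x^*)=\{0\}$ (Theorem \ref{exact}). Hence the conclusion of \cite[Theorem 1]{GY} can be strengthened to exact penalization. We also show that \cite[Theorem 3]{GY} needs an additional hypothesis, and we supply one.
\end{itemize}

Two limitations should be stated. The general $K$-trapping condition asks for test functions and is not a finite test on the data. Also, the conditions of \cite{DJKM,KM} use the subgradients of one particular $\Phi$ near $x^*$, so they can hold for a particular $\Phi$ that violates \eqref{H}. By Proposition \ref{Hnec}, no criterion of the type studied here can cover that case.

Several of our tools are borrowed. The necessity proof in Theorem \ref{main} adapts Perron's method for viscosity solutions, due to Ishii \cite{Ishii}. Descent arcs are built from Euler polygons as in \cite{CLSW}, and Theorem \ref{pointed} uses Rockafellar's directionally Lipschitzian functions \cite{Rock79}. Directional normal cones and directional quasi-normality were developed in \cite{Gfrerer,BYZ}. Our point is that directions on the relative boundary of the linearized cone can be ignored, even for lsc objectives.

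Section \ref{sec:pre} collects the facts we use. Section \ref{sec:qc} introduces the qualification conditions. Section \ref{sec:nec} treats the KKT conditions, and Section \ref{sec:exact} treats exact penalization.

\section{Preliminaries}\label{sec:pre}

Norms are Euclidean, and $\cB_\delta(x)$ is the closed ball with center $x$ and radius $\delta$. We write $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. The polar of a cone $\cD$ is $\cD^\circ$. As in \cite{RW}, $\hat\partial$, $\partial$ and $\partial^\infty$ are the regular, limiting and horizon subdifferentials, and $\widehat\cN$, $\cN$ and $\cT$ are the regular normal, limiting normal and tangent cones. At a local minimizer of \eqref{P}, $\Phi$ is understood to be finite.

Put $r(x):=\|(g(x)_+,h(x))\|$. The set $\cF$ admits a local error bound at $x^*$ if $\dist_\cF\le\kappa r$ near $x^*$ for some $\kappa>0$. The constraints are \emph{smooth} if $g,h$ are continuously differentiable near $x^*$. In that case $\cC$ is polyhedral and is the polar of the linearized cone
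\[
\cL:=\{p:\ \nabla g_i(x^*)^Tp\le0\ \ i\in\cI^*,\ \ \nabla h_j(x^*)^Tp=0\ \ j=1,\dots,m\}.
\]
One always has $\cT_\cF(x^*)\subseteq\cL$, and Abadie's condition is the equality $\cT_\cF(x^*)=\cL$.

The constraints are \emph{definable} if the restrictions of $g,h$ to some ball around $x^*$ are definable in one o-minimal structure on the real field. Semialgebraic and real analytic constraints are definable. We use the curve selection lemma and the fact that a definable function on $(0,1)$ is monotone and continuously differentiable on some interval $(0,\tau)$; see \cite{DM}.

\begin{proposition}\label{facts}
Let $\varphi$ be lsc and finite at $x$, and let $A,B$ be closed sets.
\begin{itemize}
\item[\rm(i)] {\rm\cite[8.7]{RW}} Let $x^k\to x$, $\varphi(x^k)\to\varphi(x)$ and $v^k\in\partial\varphi(x^k)$. Cluster points of $v^k$ lie in $\partial\varphi(x)$. If $\|v^k\|\to\infty$, cluster points of $v^k/\|v^k\|$ lie in $\partial^\infty\varphi(x)$.
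\item[\rm(ii)] {\rm\cite[8.5]{RW}} If $v\in\hat\partial\varphi(x)$, there is a $C^1$ function $q$ with $q(x)=\varphi(x)$, $\nabla q(x)=v$, and $q<\varphi$ on a punctured neighborhood of $x$.
\item[\rm(iii)] {\rm\cite[10.1, 10.9, 10.10]{RW}} If $V$ is Lipschitz near $x$, then $\partial(\varphi+V)(x)\subseteq\partial\varphi(x)+\partial V(x)$ and $\partial^\infty(\varphi+V)(x)=\partial^\infty\varphi(x)$. If $x$ minimizes $\varphi$ locally on $A$ and $-\partial^\infty\varphi(x)\cap\cN_A(x)=\{0\}$, then $0\in\partial\varphi(x)+\cN_A(x)$.
\item[\rm(iv)] {\rm\cite[10.6]{RW}} Let $\pi$ be a $C^1$ map with $\pi(x)=x$ and Jacobian $P$ at $x$. If $\partial^\infty\varphi(x)\cap\ker P^T=\{0\}$, then $\partial(\varphi\circ\pi)(x)\subseteq P^T\partial\varphi(x)$ and $\partial^\infty(\varphi\circ\pi)(x)\subseteq P^T\partial^\infty\varphi(x)$.
\item[\rm(v)] {\rm\cite[6.42, 9.44]{RW}} If $x\in A\cap B$ and $\cN_A(x)\cap-\cN_B(x)=\{0\}$, then $\cN_{A\cap B}(x)\subseteq\cN_A(x)+\cN_B(x)$. Moreover, there is $\kappa>0$ with $\dist_{A\cap B}(y)\le\kappa\dist_B(y)$ for all $y\in A$ near $x$.
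\item[\rm(vi)] {\rm\cite[6.36]{RW}} If $x\in A$ and $v^Te<0$ for all nonzero $v\in\cN_A(x)$, then $y+te'\in A$ for all $y\in A$ near $x$, all $e'$ near $e$, and all small $t\ge0$.
\item[\rm(vii)] {\rm\cite[8.9, 8.53]{RW}} One has $v\in\partial^\infty\varphi(x)$ if and only if $(v,0)\in\cN_{\epi\varphi}(x,\varphi(x))$. Each element of $\partial\dist_A(y)$ is normal to $A$ at a projection of $y$. If $y\in A$, then $\hat\partial\dist_A(y)=\widehat\cN_A(y)\cap\cB_1(0)$.
\end{itemize}
\end{proposition}

We also use the following direct consequence of the definitions. If $V_1,V_2$ are continuous, each limiting subgradient of $\min\{V_1,V_2\}$ at $x$ belongs to $\partial V_i(x)$ for an index $i$ that attains the minimum at $x$.

\section{Qualification conditions}\label{sec:qc}

The map $\sigma(w):=w/(1+\|w\|)$ is a Lipschitz homeomorphism of $\R^d$ onto the open unit ball, and the unit sphere represents the directions at infinity. For a closed cone $K\subseteq\R^d$, set
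\[
\cG_K:=\sigma(\cC)\cup\{\zeta:\ \|\zeta\|=1,\ -\zeta\notin K\}.
\]

\begin{definition}\label{trap}
The \emph{$K$-trapping condition} holds at $x^*$ if the following is true. For every compact set $Z$ with $Z\cap\cF=\{x^*\}$ and every open set $\cU\subseteq\R^d\times\R\times\R^d$ containing $\{x^*\}\times\{0\}\times\cG_K$, there is a Lipschitz function $V:\R^d\to\R$ such that $V(x^*)<0$ and
\begin{equation}\label{test}
\big(x,V(x)_-,\sigma(w)\big)\in\cU\quad\text{whenever }V(x)<\chi_Z(x)\text{ and }w\in\partial V(x).
\end{equation}
Here $\chi_Z$ equals $1$ on $Z$ and $0$ elsewhere.
\end{definition}

The function $V$ replaces a large multiple of $\dist_\cF$. At the points tested in \eqref{test}, its subgradients must be close to $\cC$, or be large and point in a direction outside $-K$. No restriction is imposed where $x\notin Z$ and $V(x)\ge0$. The conditions of \cite{GY} correspond to the case in which the distance function itself can be used.

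\begin{proposition}
If $\cN_\cF(x^*)\subseteq\cC$ and $-K\cap\cN_\cF(x^*)=\{0\}$, then the $K$-trapping condition holds at $x^*$.
\end{proposition}
\begin{proof}
Given $Z$ and $\cU$, let $V_k(x):=k\dist_\cF(x)+k^{-1}\|x-x^*\|-k^{-2}$, so that $V_k(x^*)<0$. Suppose that each $V_k$ violates \eqref{test} at some $x^k$ and $w^k$. Either $V_k(x^k)<0$, and then $\|x^k-x^*\|<1/k$, or $x^k\in Z$ and $\dist_\cF(x^k)<2/k$. Thus $x^k\to x^*$, and clearly $V_k(x^k)_-\to0$. By Proposition \ref{facts}(iii) and (vii), $w^k$ lies within $1/k$ of $\cN_\cF(y^k)$ for some $y^k\to x^*$. So each cluster point of $\sigma(w^k)$ lies in $\sigma(\cN_\cF(x^*))$ or is a unit vector in $\cN_\cF(x^*)$. In both cases it lies in $\cG_K$. This contradicts the openness of $\cU$.
\end{proof}

For the rest of this section the constraints are smooth. We split the active inequalities as in \cite{CRSC}, and put
\[
\cI^+:=\{i\in\cI^*:\ \nabla g_i(x^*)^Tp<0\text{ for some }p\in\cL\}.
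\]
The relative interior of $\cL$ is $\ri\cL=\{p\in\cL:\nabla g_i(x^*)^Tp<0\ \ i\in\cI^+\}$. A sequence $x^k\to x^*$ with $x^k\ne x^*$ is called \emph{interior} if $(x^k-x^*)/\|x^k-x^*\|$ converges to a vector in $\ri\cL$.

\begin{definition}
(a) \emph{Interior quasi-normality} holds at $x^*$ if one cannot find an interior sequence $\{x^k\}$ and a nonzero $(\lambda,\mu)\in\R^{|\cI^*|}_+\times\R^m$ such that
\[
\sum_{i\in\cI^*}\lambda_i\nabla g_i(x^*)+\sum_{j=1}^m\mu_j\nabla h_j(x^*)=0
\]
and, for all $k$, $g_i(x^k)>0$ when $\lambda_i>0$ and $\mu_jh_j(x^k)>0$ when $\mu_j\ne0$.

(b) \emph{Interior regularity} holds at $x^*$ if $\cT_\cF(x^*)=\cL$ and, for every interior sequence $\{x^k\}\subseteq\cF$, every limit of vectors $w^k\in\cN_\cF(x^k)$ belongs to $\cC$.
\end{definition}

\begin{proposition}\label{implic}
Interior quasi-normality implies interior regularity. So does the inclusion $\cN_\cF(x^*)\subseteq\cC$.
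\end{proposition}
\begin{proof}
If $\cN_\cF(x^*)\subseteq\cC$, then $\cL=\cC^\circ\subseteq\cN_\cF(x^*)^\circ\subseteq\cT_\cF(x^*)$ by \cite[6.26, 6.28]{RW}, and the condition on normals is immediate.

Now assume interior quasi-normality and fix a unit vector $p\in\ri\cL$. We claim that there are $\kappa,\delta>0$ such that $\dist_\cF\le\kappa r$ on the open set
\[
O:=\Big\{x:\ 0<\|x-x^*\|<\delta,\ \Big\|\frac{x-x^*}{\|x-x^*\|}-p\Big\|<\delta\Big\}.
\]
Otherwise there is an interior sequence with $r(x^k)<k^{-2}\dist_\cF(x^k)$. Ekeland's principle gives a minimizer $y^k$ of $r+k^{-1}\|\cdot-y^k\|$ with $\|y^k-x^k\|\le k^{-1}\dist_\cF(x^k)$. The sequence $\{y^k\}$ is interior, and $y^k\notin\cF$ for $k\ge2$. Thus $r$ is differentiable at $y^k$ for large $k$, and $\nabla r(y^k)\to0$. Along a subsequence, the unit vectors $(g(y^k)_+,h(y^k))/r(y^k)$ converge to a multiplier that violates interior quasi-normality. This proves the claim.

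Since $r(x^*+tp)=o(t)$, the claim gives $p\in\cT_\cF(x^*)$. Taking closures yields $\cT_\cF(x^*)=\cL$. By Proposition \ref{facts}(vii), the claim also shows that unit regular normals to $\cF$ at $x\in O\cap\cF$ lie in $\kappa\hat\partial r(x)$. Hence unit limiting normals at such points lie in $\kappa\partial r(x)$. Their limits as $x\to x^*$ lie in $\kappa\partial r(x^*)\subseteq\cC$.
\end{proof}

The inclusion $\cN_\cF(x^*)\subseteq\cC$ follows from each of quasi-normality, RCPLD, the cone-continuity property and the local error bound; see \cite{GY,CCP}. The first example shows that interior regularity is strictly weaker than all of them.

\begin{example}\label{ex1}
Let $x^*=0\in\R^2$ and
\[
g_1(x):=(x_2-x_1^2)(2x_1^2-x_2),\qquad g_2(x):=-x_2,\qquad\Phi(x):=\big((3x_1^2-2x_2)_+\big)^{1/4}.
\]
The set $\cF$ is the upper half-plane with the cusp $x_1^2<x_2<2x_1^2$ removed. We have $\cL=\R\times\R_+$ and $\cC=\partial\Phi(0)=\partial^\infty\Phi(0)=\{0\}\times\R_-$, so \eqref{H} holds. Every interior sequence is eventually feasible, so interior quasi-normality holds.

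On the other hand, $\nabla g_1(t,t^2)=t^2(-2t,1)$ shows that $(0,1)\in\cN_\cF(0)$. Both relations in \eqref{GYcond} therefore fail. AM-regularity \cite[Definition 2.6]{DJKM} requires all limits of elements of $\partial\Phi(x)+\R_+\nabla g_1(x)+\R_+\nabla g_2(x)$, as $x\to0$, to lie in $\partial\Phi(0)+\cC$. At $x=(t,3t^2/2)$ we have $0\in\partial\Phi(x)$ and $\nabla g_1(x)=(t^3,0)$. So $(1,0)$ is such a limit, and AM-regularity fails. Nevertheless, Theorem \ref{suff} below applies for every locally Lipschitz $f$.
\end{example}

The second example shows that the condition on normals in interior regularity cannot be omitted.

\begin{example}\label{ex2}
Keep only the constraint $g_1(x)\le0$ of Example \ref{ex1}. Then $\cC=\{0\}$, so \eqref{H} holds for every $\Phi$. Every ray from the origin is initially feasible, so Abadie's condition holds. Let $f(x):=x_1$ and $\Phi(x):=|2x_2-3x_1^2|^{1/4}$. On $\cF$ we have $\Phi(x)\ge|x_1|^{1/2}$, so the origin is a local minimizer. It is not a KKT point, because $\partial\Phi(0)=\{0\}\times\R$. Here $\partial^\infty\Phi(0)=\{0\}\times\R$ is a line.
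\end{example}

\section{Necessary optimality conditions}\label{sec:nec}

\begin{definition}
Let $K$ be a closed cone. The point $x^*\in\cF$ has the \emph{KKT property for $K$} if it is a KKT point of \eqref{P} for every locally Lipschitz $f$ and every lsc $\Phi$ such that $x^*$ is a local minimizer of \eqref{P} and $\partial^\infty\Phi(x^*)\subseteq K$.
\end{definition}

Our first theorem makes no smoothness assumption, and $\cC$ need not be closed or convex.

\begin{theorem}\label{main}
Let $K$ be a closed cone. Then $x^*$ has the KKT property for $K$ if and only if the $K$-trapping condition holds at $x^*$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Suppose that $x^*$ is a local minimizer with $\partial^\infty\Phi(x^*)\subseteq K$ and is not a KKT point. Put
\begin{equation}\label{phi}
\varphi(x):=f(x)+\Phi(x)-f(x^*)-\Phi(x^*)+\|x-x^*\|^2.
\end{equation}
By Proposition \ref{facts}(iii), $-\partial\varphi(x^*)\cap\cC=\emptyset$ and $\partial^\infty\varphi(x^*)=\partial^\infty\Phi(x^*)\subseteq K$. Choose $\delta>0$ such that $\varphi>-1$ on $\cB_\delta(x^*)$ and $\varphi>0$ on $\cF\cap\cB_\delta(x^*)\setminus\{x^*\}$. The set
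\begin{equation}\label{Z}
Z:=\{x\in\cB_\delta(x^*):\varphi(x)\le0\}
\end{equation}
is compact and meets $\cF$ only at $x^*$. Let $\cE$ be the closure of
\[
\{(x,s,\sigma(-v)):\ s\ge\varphi(x),\ v\in\partial\varphi(x)\}.
\]
Suppose that a sequence $(x^k,s_k,\sigma(-v^k))$ in this set converges to $(x^*,0,z)$. Lower semi-continuity gives $\varphi(x^k)\to0$. By Proposition \ref{facts}(i), either $z=\sigma(-v)$ with $v\in\partial\varphi(x^*)$, or $\|z\|=1$ and $-z\in K$. In both cases $z\notin\cG_K$. Hence the open set
\[
\cU:=\big(\inte\cB_\delta(x^*)\times\R\times\R^d\big)\setminus\cE
\]
contains $\{x^*\}\times\{0\}\times\cG_K$.

Let $V$ be given by Definition \ref{trap}, and let $\bar x$ minimize $\varphi+V$ over $\cB_\delta(x^*)$. Then $\varphi(\bar x)+V(\bar x)\le V(x^*)<0$. If $\bar x\notin Z$, this gives $V(\bar x)<0$. If $\bar x\in Z$, it gives $V(\bar x)<1$. So \eqref{test} applies at $\bar x$. Since $\partial V(\bar x)\ne\emptyset$, the point $\bar x$ lies in the interior of the ball. Proposition \ref{facts}(iii) now gives $w\in\partial V(\bar x)$ with $-w\in\partial\varphi(\bar x)$. As $V(\bar x)_-\ge\varphi(\bar x)$, the triple $(\bar x,V(\bar x)_-,\sigma(w))$ belongs to $\cE$. This contradicts \eqref{test}.

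\emph{Necessity.} Suppose that the condition fails for some $Z$ and $\cU$. Let $\cV$ be the family of Lipschitz functions $V:\R^d\to[-1,1]$ that satisfy \eqref{test}. It contains the constant $1$. It is closed under finite minima, by the remark after Proposition \ref{facts}. Define
\[
\Phi(x):=-\inf_{V\in\cV}V(x).
\]
This function is finite and lsc. Since the condition fails, $\Phi(x^*)\le0$. If $x\notin Z$, the function $\min\{1,\|\cdot-x\|/\dist_Z(x)\}$ is nowhere less than $\chi_Z$. It therefore belongs to $\cV$, and $\Phi(x)\ge0$. Consequently $x^*$ minimizes $\Phi$ over $\cF$.

We claim that
\begin{equation}\label{perron}
\big(x,\Phi(x)_+,\sigma(-v)\big)\notin\cU\quad\text{whenever }\Phi(x)<1\text{ and }v\in\hat\partial\Phi(x).
\end{equation}
Suppose not. By Proposition \ref{facts}(ii), there is a $C^1$ function $q$ with $q(x)=-\Phi(x)>-1$, $\nabla q(x)=-v$, and $q>-\Phi$ on $\cB_s(x)\setminus\{x\}$ for some $s>0$. Since $\cU$ is open, we may decrease $s$ and find $a_0>0$ such that
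\[
q(y)-a\ge-1\quad\text{and}\quad\big(y,(q(y)-a)_-,\sigma(\nabla q(y))\big)\in\cU\qquad\forall y\in\cB_s(x),\ \forall a\in[0,a_0].
\]
At each point of the sphere $\|y-x\|=s$, some member of $\cV$ is less than $q$. By compactness and closure under minima, there are $V\in\cV$ and $a\in(0,a_0]$ with $V<q-a$ on the whole sphere. Let $\tilde V$ equal $\min\{V,q-a\}$ in $\cB_s(x)$ and $V$ outside. Then $\tilde V=V$ near the sphere, so $\tilde V$ is Lipschitz. The remark on minima shows that $\tilde V\in\cV$. But $\tilde V(x)\le-\Phi(x)-a$, contrary to the definition of $\Phi$. This proves \eqref{perron}.

Let $x^k\to x^*$, $\Phi(x^k)\to\Phi(x^*)$ and $v^k\in\hat\partial\Phi(x^k)$. Then $\Phi(x^k)_+\to0$, so by \eqref{perron} no cluster point of $\sigma(-v^k)$ lies in $\cG_K$. For convergent sequences $\{v^k\}$ this gives $-\partial\Phi(x^*)\cap\cC=\emptyset$. For sequences with $\|v^k\|\to\infty$ it gives $\partial^\infty\Phi(x^*)\subseteq K$. Thus the KKT property fails, with $f=0$.
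\end{proof}

In the rest of this section the constraints are smooth. We first note that the horizon condition cannot be relaxed.

\begin{proposition}\label{Hnec}
If $x^*$ has the KKT property for $K$, then $-K\cap\cC=\{0\}$.
\end{proposition}
\begin{proof}
Let $0\ne\zeta\in-K\cap\cC$. Write $\zeta=\nabla q(x^*)$ with $q=\sum_{i\in\cI^*}\lambda_ig_i+\sum_j\mu_jh_j$ and $\lambda\ge0$. Since $q\le0=q(x^*)$ on $\cF$, the point $x^*$ minimizes $\Phi:=-\sqrt[3]{q}$ over $\cF$. Near $x^*$, the set $\hat\partial\Phi(x)$ is empty if $q(x)=0$ and equals $\{-\frac13|q(x)|^{-2/3}\nabla q(x)\}$ otherwise. Hence $\partial\Phi(x^*)=\emptyset$ and $\partial^\infty\Phi(x^*)=-\R_+\zeta\subseteq K$.
\end{proof}

The explicit results rest on two lemmas. For $\eta>0$, define the closed cones
\[
\cC_\eta:=\{w:\dist_\cC(w)\le\eta\|w\|\},\qquad
\cD_\eta:=\{p:\nabla g_i(x^*)^Tp+\eta\|p\|\le0\ \ i\in\cI^+\}.
\]
The cone $\cD_\eta$ is convex, and every nonzero vector of $\cL\cap\cD_\eta$ lies in $\ri\cL$. A map $u$ on an interval has \emph{increments in $\cD$} if $u(t)-u(s)\in\cD$ whenever $s\le t$.

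\begin{lemma}\label{gap}
Let $\varphi$ be lsc with $\varphi(x^*)=0$, $-\partial^\infty\varphi(x^*)\cap\cC=\{0\}$ and $-\partial\varphi(x^*)\cap\cC=\emptyset$. There are $c\in(0,1]$ and $\delta>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] If $x\in\cB_\delta(x^*)$, $\varphi(x)\le0$ and $v\in\partial\varphi(x)$, then $\dist_\cC(-v)\ge c(1+\|v\|)$.
\item[\rm(ii)] For every closed convex cone $\cD$ with $\cD^\circ\subseteq\cC_c$, there is a $1$-Lipschitz map $u:[0,\delta]\to\R^d$ with increments in $\cD$ such that $u(0)=0$ and $\varphi(x^*+u(t))\le-ct/4$ for all $t$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Otherwise there are $x^k\to x^*$ with $\varphi(x^k)\le0$ and $v^k\in\partial\varphi(x^k)$ with $\dist_\cC(-v^k)=o(1+\|v^k\|)$. Then $\varphi(x^k)\to0$, and Proposition \ref{facts}(i) contradicts one of the two hypotheses.

(ii) For $v$ as in (i) and $z\in\cD^\circ$, we have
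\[
c(1+\|v\|)\le\|v+z\|+c\|z\|\le2\|v+z\|+c\|v\|,
\]
so $\|v+z\|\ge c/2$. Let $\varphi(y)\le0$ and $\cB_t(y)\subseteq\cB_\delta(x^*)$. For $\rho>0$, let $p_\rho$ minimize
\[
\varphi(y+p)+\rho\dist_\cD(p)+c\|p\|/4\quad\text{over }\|p\|\le t.
\]
Then $\varphi(y+p_\rho)\le0$. If $\|p_\rho\|<t$, Proposition \ref{facts}(iii) gives $v\in\partial\varphi(y+p_\rho)$ and $z\in\cD^\circ$ with $\|v+z\|\le c/4$, which is impossible. So $\|p_\rho\|=t$, and
\[
\varphi(y+p_\rho)+\rho\dist_\cD(p_\rho)\le\varphi(y)-ct/4.
\]
Let $\rho\to\infty$. Since $\varphi$ is lsc and bounded below on the ball, we obtain $p\in\cD$ with $\|p\|=t$ and $\varphi(y+p)\le\varphi(y)-ct/4$.

Starting at $x^*$, take $N$ such steps with $t=\delta/N$ and interpolate linearly. The resulting polygons are $1$-Lipschitz and have increments in $\cD$. As $N\to\infty$, a subsequence converges uniformly to a map $x^*+u$. The estimate at the vertices passes to the limit by lower semi-continuity.
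\end{proof}

If $x^*$ is a local minimizer that satisfies \eqref{H} and is not a KKT point, then Lemma \ref{gap} applies to the function $\varphi$ in \eqref{phi}.

\begin{lemma}\label{cones}
There is $\kappa\ge1$ such that, for all small $\eta>0$,
\[
\cL\cap\inte\cD_\eta\ne\emptyset,\qquad\cC_\eta\cap-\cD_\eta^\circ=\{0\},\qquad(\cL\cap\cD_\eta)^\circ\subseteq\cC_\eta+\cD_\eta^\circ\subseteq\cC_{\kappa\eta}.
\]
\end{lemma}
\begin{proof}
If $\cI^+=\emptyset$, then $\cD_\eta=\R^d$ and the assertions are clear. Otherwise let $A$ be the convex hull of $\{\nabla g_i(x^*):i\in\cI^+\}$. Fix a unit vector $e\in\ri\cL$ and $b>0$ with $a^Te\le-2b$ for all $a\in A$. Put $M:=b+\max_{a\in A}\|a\|$, and let $\eta\le\min\{1,b,b/(2M)\}$. Then $e\in\inte\cD_\eta$, and hence $(\cL\cap\cD_\eta)^\circ=\cC+\cD_\eta^\circ$.

The cone $\cD_\eta^\circ$ is generated by the compact convex set $A+\cB_\eta(0)$, which does not contain $0$. So for each $z\in\cD_\eta^\circ$ there is $t\ge0$ with $z^Te\le-tb$, $\|z\|\le tM$ and $\dist_\cC(z)\le t\eta$. For $w\in\cC_\eta$ we have $w^Te\le\eta\|w\|$. Therefore
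\[
\|w+z\|\ge tb-\eta\|w\|\ge tb-\eta\|w+z\|-\eta tM,
\]
which gives $t\le4\|w+z\|/b$. In particular, $w+z=0$ forces $z=0$. Finally,
\[
\dist_\cC(w+z)\le\eta\|w\|+t\eta\le\eta\big(1+4(M+1)/b\big)\|w+z\|.\qedhere
\]
\end{proof}

We now treat convex cones $K$ that contain no line. Example \ref{ex2} shows that this restriction is needed.

\begin{theorem}\label{pointed}
Let $K$ be a closed, convex and pointed cone. If $-K\cap\cC=\{0\}$ and $\dist_\cF(x^*+tp)=o(t)$ as $t\downarrow0$ for every $p\in\cL$, then $x^*$ has the KKT property for $K$. If the constraints are definable, then $x^*$ has the KKT property for $K$ if and only if $-K\cap\cC=\{0\}$ and $\cT_\cF(x^*)=\cL$.
\end{theorem}
\begin{proof}
Since $K$ is pointed, $\inte K^\circ\ne\emptyset$. There is $e\in\cL\cap\inte K^\circ$, since otherwise separation would give a nonzero vector in $-K\cap\cC$. Suppose that the KKT property fails, and let $\varphi$ be as in \eqref{phi}. Every nonzero $\zeta\in\partial^\infty\varphi(x^*)$ satisfies $\zeta^Te<0$. By Proposition \ref{facts}(vii) and compactness of the set of unit normals, there is $\ell>0$ such that $(e,\ell)$ has a negative inner product with every nonzero normal to $\epi\varphi$ at $(x^*,0)$.

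Apply Lemma \ref{gap}(ii) with $\cD=\cL$. Choose $t_k\downarrow0$ with $u(t_k)/t_k\to p\in\cL$, and fix $s\in(0,c/(4\ell))$. Since $p+se\in\cL$, there are points $y^k\in\cF$ of the form
\[
y^k=x^*+t_k(p+se)+o(t_k)=x^*+u(t_k)+st_ke^k,\qquad e^k\to e.
\]
Proposition \ref{facts}(vi), applied to the points $(x^*+u(t_k),-ct_k/4)\in\epi\varphi$, gives $\varphi(y^k)\le(s\ell-c/4)t_k<0$ for large $k$. This contradicts local optimality and proves the first assertion.

For definable constraints, $\dist_\cF(x^*+tp)/t$ has a limit as $t\downarrow0$, and this limit is $0$ if $p\in\cT_\cF(x^*)$. This gives sufficiency in the second assertion. For necessity, by Proposition \ref{Hnec} it remains to exclude a unit vector $p\in\cL\setminus\cT_\cF(x^*)$. Given such a $p$ and a small $\varepsilon>0$, the function $f(x):=(1-\varepsilon)\|x-x^*\|-p^T(x-x^*)$ is nonnegative on $\cF$ near $x^*$. Every $v\in\partial f(x^*)$ satisfies $-v^Tp\ge\varepsilon$, so $-v\notin\cC$. Thus the KKT property fails, with $\Phi=0$.
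\end{proof}

The next theorem imposes no restriction on the shape of $\partial^\infty\Phi(x^*)$. By Proposition \ref{implic} and Example \ref{ex1}, it strictly improves \cite[Theorem 1 and Lemma 1]{GY} for smooth constraints.

\begin{theorem}\label{suff}
Let $x^*$ be a local minimizer of \eqref{P} that satisfies \eqref{H}. If interior regularity holds at $x^*$, in particular if interior quasi-normality holds, then $x^*$ is a KKT point.
\end{theorem}
\begin{proof}
Let $\eta$ be small and $\cF_\eta:=\cF\cap(x^*+\cD_\eta)$. We first show that
\begin{equation}\label{Neta}
\cN_{\cF_\eta}(x^*)\subseteq\cC_{\kappa\eta}.
\end{equation}
Every sequence in $\cF_\eta\setminus\{x^*\}$ that converges to $x^*$ has an interior subsequence. So interior regularity gives $\cN_\cF(x)\subseteq\cC_\eta$ for all $x\in\cF_\eta\setminus\{x^*\}$ near $x^*$. At these points, Proposition \ref{facts}(v) and Lemma \ref{cones} yield
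\[
\cN_{\cF_\eta}(x)\subseteq\cC_\eta+\cD_\eta^\circ\subseteq\cC_{\kappa\eta}.
\]
At $x^*$, Abadie's condition shows that $\cT_{\cF_\eta}(x^*)$ contains $\cL\cap\inte\cD_\eta$, and hence its closure $\cL\cap\cD_\eta$. Thus $\widehat\cN_{\cF_\eta}(x^*)\subseteq\cC_{\kappa\eta}$ by Lemma \ref{cones}. Since $\cC_{\kappa\eta}$ is closed, \eqref{Neta} follows.

Suppose that $x^*$ is not a KKT point. Take $\varphi$ from \eqref{phi} and $c$ from Lemma \ref{gap}. By \eqref{H}, we can choose $\eta$ with $\kappa\eta<c$ and $-\partial^\infty\varphi(x^*)\cap\cC_{\kappa\eta}=\{0\}$. The point $x^*$ minimizes $\varphi$ locally on $\cF_\eta$. By Proposition \ref{facts}(iii) and \eqref{Neta}, some $v\in\partial\varphi(x^*)$ satisfies $\dist_\cC(-v)\le\kappa\eta\|v\|$. This contradicts Lemma \ref{gap}(i).
\end{proof}

We turn to the converse. Choose $\cJ$ such that the gradients $\nabla h_j(x^*)$, $j\in\cJ$, form a basis of the span of all the equality gradients, and put
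\[
W:=\{p:\nabla h_j(x^*)^Tp=0\ \ j\in\cJ\},\qquad\cM:=\{x:h_j(x)=0\ \ j\in\cJ\}.
\]
Near $x^*$, the set $\cM\supseteq\cF$ is a $C^1$ manifold, and its tangent space at $x^*$ is $W$. An \emph{interior arc} is a Lipschitz map $\gamma:[0,\tau]\to\cM$, with $\tau>0$ and $\gamma(0)=x^*$, whose increments lie in $\cD_\eta$ for some $\eta>0$.

The next theorem assumes that $\cL$ spans $W$. This is automatic if there are no inequalities, and it also holds if $\cL$ has nonempty interior. It allows any number of vanishing gradients and dependent equality gradients.

\begin{theorem}\label{iff}
Assume that $\cL$ spans $W$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For every locally Lipschitz $f$ and every lsc $\Phi$ satisfying \eqref{H}, if $x^*$ is a local minimizer of \eqref{P}, then it is a KKT point.
\item[\rm(b)] Every interior arc satisfies $\gamma(t)\in\cF$ for some $t>0$.
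\end{itemize}
If the constraints are definable, these are also equivalent to each of the following.
\begin{itemize}
\item[\rm(c)] The set $\cM\setminus\cF$ contains no interior sequence.
\item[\rm(d)] Interior regularity holds at $x^*$.
\end{itemize}
\end{theorem}
\begin{proof}
By assumption, $\nabla g_i(x^*)\in W^\perp$ for $i\in\cI^*\setminus\cI^+$. Hence
\begin{equation}\label{Cform}
\cC=\Big\{\sum_{i\in\cI^+}\lambda_i\nabla g_i(x^*):\lambda\ge0\Big\}+W^\perp,\qquad W\cap\cD_\eta=\cL\cap\cD_\eta.
\end{equation}
Let $P$ be the orthogonal projection onto $W$. By the implicit function theorem, for $x$ near $x^*$ there is a unique point $\pi(x)\in\cM$ near $x^*$ with $\pi(x)-x\in W^\perp$. The map $\pi$ is $C^1$, with Jacobian $P$ at $x^*$. Short arcs $\gamma$ in $\cM$ correspond to short arcs $u$ in $W$ through $u=P(\gamma-x^*)$ and $\gamma=\pi(x^*+u)$. Their increments agree up to a relative error that tends to $0$ near $x^*$. So if one of the two arcs has increments in $\cD_\eta$, the other has increments in $\cD_{\eta/2}$ on a shorter interval.

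(b)$\Rightarrow$(a). Suppose that (a) fails, take $\varphi$ from \eqref{phi}, and let $\psi:=\varphi\circ\pi$ near $x^*$. Since $W^\perp\subseteq\cC$, condition \eqref{H} allows us to apply Proposition \ref{facts}(iv). By \eqref{Cform}, $-Pv\in\cC$ if and only if $-v\in\cC$. Thus $\psi$ satisfies the hypotheses of Lemma \ref{gap}. By Lemma \ref{cones}, we may apply Lemma \ref{gap}(ii) with $\cD=\cL\cap\cD_\eta$ for a small $\eta$. On a short interval, $\gamma:=\pi(x^*+u)$ is an interior arc with $\varphi(\gamma(t))\le-ct/4$. Local optimality gives $\gamma(t)\notin\cF$ for all small $t>0$, so (b) fails.

(a)$\Rightarrow$(b). Let $\gamma$ be an interior arc with $\gamma(t)\notin\cF$ for all $t>0$. After shortening it, rescaling time and decreasing $\eta$, the corresponding arc $u:[0,\tau]\to W$ is $1$-Lipschitz with increments in $\cD:=\cL\cap\cD_\eta$. Define
\[
\Phi(x):=\inf\{-t:\ t\in[0,\tau],\ u(t)=P(x-x^*)\},\qquad\inf\emptyset:=\infty.
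\]
This function is lsc. Since $P$ is injective on $\cM$ near $x^*$, we have $\Phi(x^*)=0$ and $\Phi=\infty$ at all other nearby points of $\cF$. So $x^*$ is a local minimizer, with $f=0$.

Let $\Phi(x)=-t>-\tau$ and $v\in\hat\partial\Phi(x)$. Then $v\in W$, because $\Phi$ is invariant under translations in $W^\perp$. Moreover,
\[
\Phi\big(x+u(t+s)-u(t)\big)\le\Phi(x)-s\qquad\text{for }0<s\le\tau-t.
\]
Hence any cluster point $p$ of $(u(t+s)-u(t))/s$ as $s\downarrow0$ satisfies
\[
p\in\cD,\qquad\|p\|\le1,\qquad v^Tp\le-1.
\]
In the limit, each $v\in\partial\Phi(x^*)$ satisfies $v^Tp\le-1$ for some $p\in\cL$. Thus $-v\notin\cC$, and $x^*$ is not a KKT point.

If we normalize the vectors $p$ before taking limits, we find that each $\zeta\in\partial^\infty\Phi(x^*)$ lies in $W$ and satisfies $\zeta^Tp\le0$ for some unit vector $p\in\cD$. Suppose that $-\zeta\in\cC$, and represent it as in \eqref{Cform}. Then $0\le-\zeta^Tp\le-\eta\sum_i\lambda_i$. So $\lambda=0$ and $\zeta\in W\cap W^\perp=\{0\}$. Thus \eqref{H} holds, and (a) fails.

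(b)$\Rightarrow$(c) for definable constraints. Suppose that $\cM\setminus\cF$ contains an interior sequence with limiting direction $p$. Then $(0,p)$ lies in the closure of $\{(t,q):t>0,\ x^*+tq\in\cM\setminus\cF\}$. Curve selection and reparametrization by $t$ give a definable arc $\gamma(t)=x^*+tq(t)\in\cM\setminus\cF$ with $q(t)\to p$. Its derivative exists and has monotone components for small $t>0$. The mean value theorem then gives $\gamma'(t)\to p$. For small $\eta$ we have $p\in\inte\cD_\eta$. Since $\cD_\eta$ is a convex cone, $\gamma$ is an interior arc on a short interval, contrary to (b).

(c)$\Rightarrow$(d). For nonzero $p\in\ri\cL$, condition (c) gives $\pi(x^*+tp)\in\cF$ for small $t>0$. Hence $\cT_\cF(x^*)=\cL$. If $\{x^k\}\subseteq\cF$ is interior, then (c) implies that $\cF$ and $\cM$ coincide near $x^k$ for all large $k$. So limits of normals at $x^k$ lie in $W^\perp\subseteq\cC$.

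(d)$\Rightarrow$(a) is Theorem \ref{suff}.
\end{proof}

\begin{corollary}
Suppose that there are only equality constraints and that they are smooth and definable. Then statement {\rm(a)} of Theorem \ref{iff} holds if and only if $\cF=\cM$ near $x^*$, that is, if and only if the equations with $j\notin\cJ$ are locally redundant.
\end{corollary}
\begin{proof}
Here $\ri\cL=W$, so every sequence in $\cM\setminus\{x^*\}$ that converges to $x^*$ has an interior subsequence. Apply Theorem \ref{iff}(c).
\end{proof}

The last example of this section shows that, without the spanning assumption, the trapping condition covers more problems than interior regularity does.

\begin{example}
Let $x^*=0\in\R^3$ and consider the polynomial constraints
\[
x_3-x_1^2\le0,\qquad-x_3-x_1^2\le0,\qquad h(x):=(x_1^8+x_2^2)x_3-x_1^6x_2=0.
\]
The set $\cF$ is the graph of the continuous function $\theta(x_1,x_2):=x_1^6x_2/(x_1^8+x_2^2)$, where $\theta(0,0):=0$, and $|\theta|\le x_1^2/2$. We have $\cL=\R^2\times\{0\}$ and $\cC=\{(0,0)\}\times\R$. Interior regularity fails along the points $(t,0,0)$, where $\nabla h=t^6(0,-1,t^2)$.

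Nevertheless, statement (a) of Theorem \ref{iff} holds. Suppose not, and take $\varphi$ and $Z$ from \eqref{phi} and \eqref{Z}. Let $U$ equal $x_1^2+x_3$ above the graph, $x_1^2-x_3$ below it, and $0$ on it. Then $U$ is continuous on $Z$ and positive on $Z\setminus\{0\}$. Let $x^k$ minimize $\varphi+(kU-1)_+$ over $Z$. The minimum is at most $0$, so $U(x^k)<2/k$ and $x^k\to0$. Since $\varphi>0$ at nearby points outside $Z$, the point $x^k$ is an unconstrained local minimizer for large $k$. The function $(kU-1)_+$ vanishes near the origin, and $U$ is smooth near the other points of $Z$. Hence $-t_k(2x_1^k,0,\pm1)\in\partial\varphi(x^k)$ for some $t_k\ge0$ and some choice of sign. This contradicts Lemma \ref{gap}(i).
\end{example}

\section{Exact penalization}\label{sec:exact}

We return to locally Lipschitz constraints. Problem \eqref{P} admits an \emph{exact penalization} at $x^*$ if $x^*$ is a local minimizer of
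\[
f(x)+\Phi(x)+\rho\big(\|g(x)_+\|+\|h(x)\|\big)
\]
for all large $\rho$. By the equivalence of norms, the penalty term may be replaced by $\rho r(x)$. In the next theorem, sufficiency follows from a standard transversality estimate, and the main point is the converse.

\begin{theorem}\label{exact}
Let $x^*\in\cF$ and let $K$ be a closed cone. The following are equivalent.
\begin{itemize}
\item[\rm(a)] Problem \eqref{P} admits an exact penalization at $x^*$ for every locally Lipschitz $f$ and every lsc $\Phi$ such that $x^*$ is a local minimizer and $\partial^\infty\Phi(x^*)\subseteq K$.
\item[\rm(b)] The same holds for all such $f$ and all such $\Phi$ that are finite and continuous.
\item[\rm(c)] The set $\cF$ admits a local error bound at $x^*$, and $-K\cap\cN_\cF(x^*)=\{0\}$.
\end{itemize}
\end{theorem}
\begin{proof}
(c)$\Rightarrow$(a). Let $\varphi:=f+\Phi$. By Proposition \ref{facts}(iii) and (vii), the sets $A:=\epi\varphi$ and $B:=\cF\times\R$ satisfy the hypothesis of Proposition \ref{facts}(v) at $(x^*,\varphi(x^*))$. It suffices to consider points $x$ near $x^*$ with $\varphi(x)\le\varphi(x^*)$. For these, $\varphi(x)$ is near $\varphi(x^*)$ by lower semi-continuity. So there is $(y,\beta)\in A\cap B$ within distance $\kappa\dist_\cF(x)$ of $(x,\varphi(x))$. Local optimality gives
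\[
\varphi(x^*)\le\varphi(y)\le\beta\le\varphi(x)+\kappa\dist_\cF(x),
\]
and the error bound completes the argument.

(a)$\Rightarrow$(b) is trivial.

(b)$\Rightarrow$(c). The choice $f=-\dist_\cF$ and $\Phi=0$ gives the error bound. Suppose that $\zeta\in-K\cap\cN_\cF(x^*)$ is a unit vector. Limiting normals are limits of proximal normals \cite[6.18]{RW}. So there are points $x^k\in\cF$ with $x^k\to x^*$, unit vectors $\zeta^k\to\zeta$, and radii $R_k\in(0,1]$ such that the open ball with center $z^k:=x^k+R_k\zeta^k$ and radius $R_k$ misses $\cF$. For $k\ge2$, put $\varepsilon_k:=R_k/k$ and
\[
\phi_k(x):=\max\big\{k(\|x-z^k\|-R_k),\ \|x-x^k\|-\varepsilon_k\big\},\qquad\Phi:=\inf_{k\ge2}\min\{0,\phi_k\}.
\]
Since $\phi_k\ge-\varepsilon_k$ and $\varepsilon_k\to0$, the function $\Phi$ is continuous. It vanishes on $\cF$, so $x^*$ is a minimizer, with $f=0$.

If $\Phi(x)=0$, then $\hat\partial\Phi(x)\subseteq\{0\}$. If $\Phi(x)<0$, then $\Phi(x)=\phi_k(x)$ for some $k$, and therefore $\|x-x^k\|<\varepsilon_k$ and $\hat\partial\Phi(x)\subseteq\partial\phi_k(x)$. Each element of $\partial\phi_k(x)$ has the form
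\[
t\,\frac{x-z^k}{\|x-z^k\|}+b,\qquad0\le t\le k,\quad\|b\|\le1,
\]
where $(x-z^k)/\|x-z^k\|=-\zeta^k+O(1/k)$. So along any sequence of regular subgradients whose norms tend to infinity, the indices $k$ tend to infinity and the directions tend to $-\zeta$. Thus $\partial^\infty\Phi(x^*)\subseteq-\R_+\zeta\subseteq K$.

Let $s_k:=\varepsilon_k/(k+1)$ and $y^k:=x^k+s_k\zeta^k$. Then $y^k\to x^*$ and $\phi_k(y^k)=-ks_k$. Let $\ell$ be a Lipschitz constant of $r$ near $x^*$. For every $\rho>0$ and all large $k$,
\[
\Phi(y^k)+\rho r(y^k)\le(\rho\ell-k)s_k<0.
\]
This contradicts (b).
\end{proof}

\begin{corollary}\label{corex}
Let $x^*$ be a local minimizer of \eqref{P}, where $\Phi$ is any lsc function. Suppose that $\partial^\infty$-quasi-normality holds at $x^*$, or that the constraints are smooth and $\partial^\infty$-RCPLD holds at $x^*$, in the sense of {\rm\cite[Definition 1]{GY}}. Then \eqref{P} admits an exact penalization at $x^*$.
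\end{corollary}
\begin{proof}
By \cite[Proposition 3]{GY}, BQ holds together with standard quasi-normality or standard RCPLD. Quasi-normality implies a local error bound for Lipschitz constraints \cite[Corollary 5.3]{GYZ}. RCPLD implies one for $C^1$ constraints \cite{RCPLD,GZL}. Apply Theorem \ref{exact} with $K=\partial^\infty\Phi(x^*)$.
\end{proof}

We close by comparing Corollary \ref{corex} with \cite[Theorem 3]{GY}. That theorem concerns the case in which $\Phi$ is the sum of a continuous function $\Psi$ and the indicator function of a closed set $\Omega$. It asserts exact penalization under $D^*$-quasi-normality. This is $\partial^\infty$-quasi-normality with $\partial^\infty\Phi(x^*)$ replaced by $D^*\Psi(x^*)(0)+\cN_\Omega(x^*)$, where $D^*$ denotes the coderivative. As stated in the arXiv version, the assertion can fail when $\Omega\ne\R^d$.

\begin{example}
In $\R^2$, let $f=0$, $\Psi(x):=-|x_2|^{1/4}$, $\Omega:=\{x:x_2=x_1^2\}$ and $h(x):=x_1$. The origin is the only point of $\Omega$ with $h(x)=0$, so it is a minimizer. Both $D^*\Psi(0)(0)$ and $\cN_\Omega(0)$ are contained in $\{0\}\times\R$. Thus the inclusion
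\[
0\in D^*\Psi(0)(0)+\mu\nabla h(0)+\cN_\Omega(0)
\]
forces $\mu=0$, and $D^*$-quasi-normality holds. On $\Omega$, however, the penalty function equals $-|x_1|^{1/2}+\rho|x_1|$. For every $\rho$, this is negative for all small $x_1\ne0$.
\end{example}

The assertion becomes correct if one adds the hypothesis $-\partial^\infty\Psi(x^*)\cap\cN_\Omega(x^*)=\{0\}$, which is automatic when $\Omega=\R^d$ or $\Psi$ is Lipschitz. Indeed, \cite[10.9]{RW} and \cite[Theorem 1.80]{Mor} then give
\[
\partial^\infty\Phi(x^*)\subseteq\partial^\infty\Psi(x^*)+\cN_\Omega(x^*)\subseteq D^*\Psi(x^*)(0)+\cN_\Omega(x^*).
\]
So $D^*$-quasi-normality implies $\partial^\infty$-quasi-normality, and Corollary \ref{corex} applies.

\end{document}
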